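\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{myDef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Optimal Transport in Certified Robustness: A Two-Point Principle for Brenier Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport-induced defenses apply a linear head to features $\nabla\phi(x)$, where $\phi$ is a smooth convex function on the input space $\R^d$. We determine how much robustness this structure gives up. Our setting is Euclidean perturbations, a single potential $\phi$, and the usual certificate, which is the feature margin divided by the Lipschitz constant. For two classes and a fixed head we prove a two-point principle: if each pair of oppositely labeled points is separated with a given margin by its own $L$-smooth convex potential, then one $2L$-smooth convex potential separates the two classes with that margin. This holds for arbitrary sets in every dimension, and the factor $2$ is optimal. We then let the head vary, and compare the best certified radius on $n$ training points with the best radius of any classifier. For $d\ge2$ and a fixed number of classes, the worst-case loss is $\Theta(n^{4/(d-1)})$, with constants independent of $n$ and $d$. For any number of classes, it is bounded exactly when $d=\Omega(\log n)$, and for $n\ge3$ it tends to $2$ as $d/\log n\to\infty$. Finally, if $d=\Omega(\log^3n)$, every Lipschitz map from $n$ points of $\R^d$ to $\R^m$, $m\le d/2$, is a linear readout of a well-conditioned optimal transport map of $\R^d$, at a constant loss in the Lipschitz constant.
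\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{mall} perturbations of an input can change the prediction of a deep neural network \cite{szegedy}. A Lipschitz bound rules this out within a definite radius. If the feature map is $L$-Lipschitz and a feature lies at distance $\mu$ from the decision boundary, then no perturbation shorter than $\mu/L$ changes the prediction \cite{tsuzuku}. In practice, however, networks trained under a Lipschitz constraint tend to lose accuracy.

Gai, Wang and Zhang \cite{otad} proposed to obtain the Lipschitz property from optimal transport (OT). Their defense, OTAD, trains a residual network of constant width so that the map from data to features approximates an OT map. Such a map is the gradient of a convex function \cite{brenier}. At test time, OTAD interpolates the training features by the gradient of a smooth convex function and applies a linear head. The authors report strong empirical robustness, and they name the fixed dimension as a limit on expressive power.

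The design rests on an unproved premise, namely that a feature map can be an OT map of the input space and still be nearly as robust as any other. The premise is not obvious. The score $\ip{w}{\nabla\phi(x)}$ cannot decrease when $x$ moves in the direction $w$. Moreover, the features must satisfy an inequality along every cycle of training points, including long cycles that spend most of their time inside one class.

In this paper, we determine when the premise holds. We call a linear head on the gradient of one smooth convex function a \emph{Brenier classifier}, and we measure perturbations in the Euclidean norm.

Our first result shows that, for two classes, all the cycles together cost only a factor of $2$. Fix the unit normal $w$ of the head. The best certified radius on two sets $A,B\subset\R^d$ lies between
\begin{equation}\label{eq:intro}
\frac14\inf_{a\in A,\,b\in B}\big(\|a-b\|+\ip{w}{a-b}\big)
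\end{equation}
and half of this number, and one half is optimal (Theorem~\ref{thm:two}). Consequently, for this head, a bipartite matching gives the best certified training accuracy, up to a factor of $2$ in the radius.

Our second result concerns the best head. Let $r$ be half the smallest distance between differently labeled points. This is the best robust radius of an unrestricted classifier. For $n$ points in dimension $d\ge2$ and a fixed number of classes, the best certified radius of a Brenier classifier is, in the worst case, of exact order
\[
n^{-4/(d-1)}\,r
\]
(Theorem~\ref{thm:price}). For any number of classes, the worst-case loss is bounded if and only if $d=\Omega(\log n)$. Below this threshold the loss is real: on some datasets, every linear head on a monotone feature map has an adversarial example at distance $O(n^{-2/(d-1)})r$.

Our third result treats regression and learned features. If $d=\Omega(\log^3 n)$, then any Lipschitz network with at most $d/2$ outputs agrees, on the training set, with a linear readout of a well-conditioned OT map of $\R^d$. The Lipschitz constant grows by a constant factor, and no dimension is added (Theorem~\ref{thm:reg}).

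The constructions share one method. A linear head reads only some coordinates of the gradient, so the others can be chosen to repair the cycle inequalities. We show that the obstructions to this repair are stationary Markov chains on the data, which need not be reversible. Any such chain can be reduced, at a factor of $2$, to a chain that changes class at every step.

Section~II discusses earlier work, and Section~III fixes the model and states the facts that we use. Section~IV proves the two-point principle. Section~V determines the price of OT and states the limits of our results.

\section{Related works}
\subsection{Optimal transport and robustness}
Paty \textit{et al.} \cite{paty} proposed to enforce smoothness and strong convexity of an OT potential, and computed such potentials by convex programs based on the interpolation conditions of \cite{taylor}. OTAD \cite{otad} combines these conditions with the view of residual networks as approximate Wasserstein geodesics \cite{gai}. Neither work compares the robustness of the resulting classifiers with the optimum. Bhagoji \textit{et al.} \cite{bhagoji} use OT between the class distributions to express the least robust error of unrestricted classifiers as a matching problem. Our Corollary~\ref{cor:match} follows their idea. For Brenier classifiers, the difficulty is to show that pairs are the only obstruction.

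\subsection{Lipschitz networks and added dimensions}
Separated classes always admit a robust Lipschitz classifier \cite{yang}, and GroupSort networks approximate all scalar Lipschitz functions \cite{anil}. The closest result to ours is due to Azagra \textit{et al.} \cite{alm2}. They write every Lipschitz map $\R^d\to\R^m$ as a partial gradient of a smooth convex function on $\R^{d+m}$, restricted to $\R^d\times\{0\}$. The recent vector-valued universality theorems of Goujon \cite{goujon} and Murari \textit{et al.} \cite{murari} also work in a lifted space. In the construction of \cite{alm2}, the head reads directions in which the data do not vary. In a model that preserves the dimension, such directions need not exist. Topological obstructions for models of this kind are known \cite{dupont,kuehn}. We give matching quantitative bounds for OT features.

\subsection{Extension theorems and Markov chains}
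Kirszbraun's theorem \cite{kirszbraun} says that Lipschitz extension between Euclidean spaces is decided by pairs of points. Finiteness principles for smooth functions \cite{fefferman} use larger subsets, and their constants depend on the dimension. For prescribed gradients of convex functions, cycles of bounded length do not suffice; see \cite{bartz}. The use of Markov chains as dual objects for extension goes back to Ball \cite{ball}, whose chains are reversible. The energy $J$ below is of the kind used in variational principles for non-reversible chains \cite{landim} and in directed Laplacian solvers \cite{cohen}. Lemma~\ref{lem:elim} is the standard Schur complement step of those solvers, and the harmonic sum in Lemma~\ref{lem:log} is modeled on \cite{kyng}.

\section{Method background}
\subsection{Convex integration}
For $0\le l<L$, let $\F_{l,L}$ be the class of $l$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. A function $\phi$ lies in $\F_{l,L}$ if and only if $\phi-\frac l2\|\cdot\|^2\in\F_{0,L-l}$.

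We use the following interpolation theorem (\cite{taylor} for finite families, \cite[Theorem 2.4]{alm1} in general). Given triples $(x_i,z_i,u_i)$, there is $\phi\in\F_{0,L}$ with $\phi(x_i)=u_i$ and $\nabla\phi(x_i)=z_i$ for all $i$ if and only if, for all $i,j$,
\begin{equation}\label{eq:cip}
u_j-u_i-\ip{z_i}{x_j-x_i}\ge\frac1{2L}\|z_i-z_j\|^2 .
\end{equation}
Apply \eqref{eq:cip} to $\phi-\frac l2\|\cdot\|^2$ and add the inequalities for the two orders of a pair. For $\phi\in\F_{l,L}$ and $v=a-b$, this gives
\begin{equation}\label{eq:ball}
\Big\|\nabla\phi(a)-\nabla\phi(b)-\frac{L+l}2v\Big\|\le\frac{L-l}2\|v\|.
\end{equation}

\subsection{Brenier classifiers}
\begin{myDef}
A \emph{Brenier classifier} consists of a potential $\phi\in\F_{0,L}$ and one affine score on $\R^d$ for each class. The \emph{cell} of a class is the set where its score is strictly largest. An input $x$ is assigned to the class whose cell contains $\nabla\phi(x)$. The \emph{certified radius} at a labeled point $x$ is $1/L$ times the distance from $\nabla\phi(x)$ to the complement of the cell of its class.
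\end{myDef}

Every input in the open ball of this radius around $x$ is classified correctly. Rescaling the features and the cells together does not change the radius.

Let $X=\{x_1,\dots,x_n\}$ be distinct labeled points. Let $\rho(X)$ be the supremum, over Brenier classifiers, of the smallest certified radius on $X$. Let $r(X)$ be half the smallest distance between points of different classes. No classifier is correct on all open balls of a radius larger than $r(X)$, so $\rho(X)\le r(X)$. General Lipschitz features do certify $r(X)$: send the classes to the vertices of a regular simplex of side $2r(X)$, and extend by Kirszbraun's theorem.

\begin{myDef}
The \emph{price of optimal transport} $\Pi(n,d,k)$ is the supremum of $r(X)/\rho(X)$ over sets $X\subset\R^d$ of at most $n$ points with at least $2$ and at most $k$ classes.
\end{myDef}

For two classes $A$ and $B$, the head is a unit vector $w$ and a threshold. Adding a linear function to $\phi$ moves the threshold to $0$. We say that $\phi$ \emph{separates $(A,B)$ with margin $\mu$} if $\ip w{\nabla\phi}\ge\mu$ on $A$ and $\ip w{\nabla\phi}\le-\mu$ on $B$. The certified radius is then at least $\mu/L$.

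\subsection{Random subspaces}
Let $\theta\in\R^d$ be a unit vector, and let $P$ project onto a uniformly random subspace of dimension $q<d$. By \cite[Lemma 2.2]{dg},
\begin{equation}\label{eq:dg}
\mathbb P\big(\|P\theta\|^2\le\beta q/d\big)\le(\beta e^{1-\beta})^{q/2},\qquad 0<\beta<1.
\end{equation}
For $\beta>1$, the same bound holds for the event $\|P\theta\|^2\ge\beta q/d$. For a uniformly random unit vector $w$ and $\omega\ge0$, \cite[Lemma 2.2]{ballconvex} gives
\begin{equation}\label{eq:cap}
\mathbb P(\ip w\theta>\omega)\le e^{-d\omega^2/2}.
\end{equation}
Finally, let $0<\varepsilon<1$ and $m\ge24\varepsilon^{-2}\ln k$. The Johnson--Lindenstrauss lemma \cite[Theorem 2.1]{dg}, applied to a regular simplex, gives $k$ points of $\R^m$ with mutual distances in $[1-\varepsilon,1]$.

\section{The two-point principle}
By \eqref{eq:ball}, if some $\phi\in\F_{l,L}$ separates $(A,B)$ with margin $\mu$, then
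\begin{equation}\label{eq:pair}
(L+l)\ip w{a-b}+(L-l)\|a-b\|\ge4\mu
\end{equation}
for all $a\in A$ and $b\in B$. The same conclusion holds if each pair is separated by a different potential. We prove a converse.

\begin{theorem}\label{thm:two}
Let $A,B\subset\R^d$ be nonempty, $\|w\|=1$, $\mu>0$ and $0\le l<L$. Assume that \eqref{eq:pair} holds for all $a\in A$ and $b\in B$.
\begin{enumerate}
\item[(a)] Some $\phi\in\F_{0,2L}$ separates $(A,B)$ with margin $\mu$.
\item[(b)] Some $\phi\in\F_{l,3L}$ separates $(A,B)$ with margin $\mu$.
\end{enumerate}
For $l=0$, the factor $2$ in (a) cannot be replaced by a smaller constant, even for finite sets in the plane.
\end{theorem}

We first develop the method for a head that reads an arbitrary subspace. The proof is in Section~IV-C.

\subsection{Convex integration with partial gradients}
Let $W\subset\R^d$ be the subspace read by the head, and let $P_W$ be the orthogonal projection onto it. Throughout the paper we write
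\[
x=y+t,\qquad y\in W^\perp,\quad t\in W,
\]
and likewise $x_i=y_i+t_i$. We prescribe $\tau_i=P_W\nabla\phi(x_i)$ and leave the rest of the gradient free.

A \emph{circulation} on a finite set $V$ is an array $\pi_{ij}\ge0$ such that $\pi_i:=\sum_j\pi_{ij}=\sum_j\pi_{ji}$ for each $i$. Up to scaling, it is the law of one step of a stationary Markov chain. For vector-valued functions $f,g$ on $V$, put
\begin{align}
E_\pi(f,g)&=\sum_{i,j}\pi_{ij}\ip{f_i}{g_i-g_j}
=\sum_{i,j}\pi_{ij}\ip{f_j-f_i}{g_j},\label{eq:E}\\
D_\pi(f)&=E_\pi(f,f)=\frac12\sum_{i,j}\pi_{ij}\|f_i-f_j\|^2,\notag\\
J_\pi(y)&=\sup_{f:V\to W^\perp}E_\pi(f,y-f).\notag
\end{align}
The identities use the equality of row and column sums. The choice $f=y/2$ shows that
\begin{equation}\label{eq:DJ}
0\le D_\pi(y)\le4J_\pi(y).
\end{equation}

\begin{lemma}\label{lem:dual}
Let $x_1,\dots,x_n\in\R^d$ and $\tau_1,\dots,\tau_n\in W$, with $n\ge2$. There is $\phi\in\F_{0,1}$ with $P_W\nabla\phi(x_i)=\tau_i$ for all $i$ if and only if every circulation on $\{1,\dots,n\}$ satisfies
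\begin{equation}\label{eq:dual}
D_\pi(\tau)-E_\pi(\tau,t)\le J_\pi(y).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $u_i\in\R$ and $\zeta_i\in W^\perp$, set $z_i=\zeta_i+\tau_i$ and
\[
R_{ij}(u,\zeta)=u_i-u_j+\ip{z_i}{x_j-x_i}+\tfrac12\|z_i-z_j\|^2 .
\]
By \eqref{eq:cip}, the potential exists if and only if $R:=\max_{i\ne j}R_{ij}$ is nonpositive at some $(u,\zeta)$. For every circulation,
\begin{equation}\label{eq:sum}
\sum_{i,j}\pi_{ij}R_{ij}=D_\pi(\tau)-E_\pi(\tau,t)-E_\pi(\zeta,y-\zeta).
\end{equation}
Hence \eqref{eq:dual} is necessary.

For sufficiency, we first show that $R$ attains its minimum. Let $\alpha\in\R$ and $\xi\in W^\perp$. Replacing $(u_i,\zeta_i)$ by $(u_i+\alpha+\ip\xi{y_i},\zeta_i+\xi)$ changes no $R_{ij}$. So we may assume that $u_1=0$ and $\zeta_1=0$. On a sublevel set of $R$, the identity
\[
R_{i1}+R_{1i}=\|z_i-z_1\|^2-\ip{z_i-z_1}{x_i-x_1}
\]
bounds $\zeta_i$, and then $R_{i1}$ and $R_{1i}$ bound $u_i$. Thus a global minimizer exists.

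Each $R_{ij}$ is convex and differentiable. At the minimizer, there are therefore probability weights $\pi_{ij}$ on the pairs with $R_{ij}=R$ such that $\sum\pi_{ij}\nabla R_{ij}=0$. The equations for the variables $u_i$ say that $\pi$ is a circulation. By convexity, the same point minimizes $\sum\pi_{ij}R_{ij}$. By \eqref{eq:sum},
\[
\min R=D_\pi(\tau)-E_\pi(\tau,t)-J_\pi(y)\le0 .
\]
\end{IEEEproof}

Once $W$ and $\tau$ are chosen, the features can be computed from the convex quadratic system $R_{ij}\le0$. Our task is to show that this system is feasible.

\subsection{Reducing a chain to the class boundaries}
We use two operations on circulations. The first removes a vertex $o$. Let $s=\sum_{j\ne o}\pi_{oj}=\sum_{i\ne o}\pi_{io}$ and define
\[
\pi'_{ij}=\pi_{ij}+\frac{\pi_{io}\pi_{oj}}s,\qquad i,j\ne o .
\]
The fraction is read as $0$ if $s=0$. Row and column sums are preserved, so $\pi'$ is a circulation.

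\begin{lemma}\label{lem:elim}
We have $J_{\pi'}(y)\le J_\pi(y)$, and for all $f,g$,
\begin{equation}\label{eq:elim}
E_\pi(f,g)-E_{\pi'}(f,g)=\sum_{i,j\ne o}\frac{\pi_{io}\pi_{oj}}s\ip{f_o-f_i}{g_o-g_j}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The operation replaces each path $i\to o\to j$, with weight $\pi_{io}\pi_{oj}/s$, by the arc $i\to j$. Loops contribute nothing to the first sum in \eqref{eq:E}. Now \eqref{eq:elim} follows from
\begin{multline*}
\ip{f_i}{g_i-g_o}+\ip{f_o}{g_o-g_j}-\ip{f_i}{g_i-g_j}\\
=\ip{f_o-f_i}{g_o-g_j}.
\end{multline*}
Given $f$ on $V\setminus\{o\}$, extend it by $f_o=\sum_{i\ne o}\pi_{io}f_i/s$. The right side of \eqref{eq:elim} then vanishes for every $g$. Thus $E_{\pi'}(f,y-f)=E_\pi(f,y-f)\le J_\pi(y)$.
\end{IEEEproof}

The second operation makes the chain remember its previous state. On the set $\tilde V=\{(i,j):\pi_{ij}>0\}$, define
\[
\tilde\pi_{(h,i),(i,j)}=\frac{\pi_{hi}\pi_{ij}}{\pi_i},
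\]
with all other entries zero. The row sum and the column sum at $(i,j)$ both equal $\pi_{ij}$. We lift a function $f$ on $V$ by $\tilde f_{(i,j)}=f_j$. Then $E_{\tilde\pi}(\tilde f,\tilde g)=E_\pi(f,g)$. The energy $J$ can increase, since $\tilde V$ carries more test functions. The next estimate is the source of the constant $2$.

\begin{lemma}\label{lem:lift}
$J_{\tilde\pi}(\tilde y)\le2J_\pi(y)$.
\end{lemma}
\begin{IEEEproof}
Write $F:\tilde V\to W^\perp$ as $F_{(h,i)}=f_i+\eta_{hi}$, where $\sum_h\pi_{hi}\eta_{hi}=0$ for each $i$. Put $g=y-f$. Then $E_{\tilde\pi}(F,\tilde y-F)$ equals
\[
\sum_{h,i,j}\frac{\pi_{hi}\pi_{ij}}{\pi_i}\ip{f_i+\eta_{hi}}{g_i-g_j-\eta_{hi}+\eta_{ij}} .
\]
The terms linear in $\eta_{hi}$ vanish on summing over $h$. Also $\sum_{i,j}\pi_{ij}\ip{f_j}{\eta_{ij}}=0$. Hence the expression equals
\begin{align*}
&E_\pi(f,g)+\sum_{i,j}\pi_{ij}\big(\ip{f_i-f_j}{\eta_{ij}}-\|\eta_{ij}\|^2\big)\\
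&\quad\le E_\pi(f,y)-D_\pi(f)+\frac14\sum_{i,j}\pi_{ij}\|f_i-f_j\|^2\\
&\quad=E_\pi(f,y)-\tfrac12D_\pi(f)\\
&\quad=2E_\pi(f/2,\,y-f/2)\le2J_\pi(y).
\end{align*}
\end{IEEEproof}

Together, the two operations remove all pairs on which $\tau$ takes the same value.

\begin{lemma}\label{lem:class}
Let $\tau,p:V\to W$ and $\lambda\ge0$. Assume that
\[
\ip{\tau_i}{p_j-p_i}\le\lambda\|y_i-y_j\|^2\quad\text{whenever }\tau_i\ne\tau_j .
\]
Then $-E_\pi(\tau,p)\le16\lambda J_\pi(y)$ for every circulation $\pi$.
\end{lemma}
\begin{IEEEproof}
Call $(i,j)\in\tilde V$ an \emph{entrance} if $\tau_i\ne\tau_j$. If there is no entrance, then $E_\pi(\tau,p)=0$ by the second formula in \eqref{eq:E}, and we are done. Otherwise, start from $\tilde\pi$ and remove the other vertices one at a time. We claim that the following holds throughout:
\begin{quote}
For every arc $\alpha\to\beta$ of positive weight, $\tilde\tau_\alpha\ne\tilde\tau_\beta$ if and only if $\beta$ is an entrance.
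\end{quote}
It holds for $\tilde\pi$ by definition. Suppose that it holds before we remove a vertex $o$ that is not an entrance. Then $\tilde\tau_\alpha=\tilde\tau_o$ for every arc $\alpha\to o$. So a new arc $\alpha\to\beta$ inherits the property from $o\to\beta$, which proves the claim. The same equality and \eqref{eq:elim} show that the removal does not change $E(\tilde\tau,\tilde p)$.

We end with a circulation $\pi^*$ in which $\tilde\tau$ changes along every arc. The hypothesis, \eqref{eq:DJ}, and Lemmas~\ref{lem:elim} and~\ref{lem:lift} give
\begin{align*}
-E_\pi(\tau,p)&=\sum_{\alpha,\beta}\pi^*_{\alpha\beta}\ip{\tilde\tau_\alpha}{\tilde p_\beta-\tilde p_\alpha}
\le2\lambda D_{\pi^*}(\tilde y)\\
&\le8\lambda J_{\pi^*}(\tilde y)\le8\lambda J_{\tilde\pi}(\tilde y)\le16\lambda J_\pi(y).
\end{align*}
\end{IEEEproof}

\subsection{Separating two classes}
To obtain strong convexity, we use a potential whose gradient is invisible to the head on a given set.

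\begin{lemma}\label{lem:strong}
Let $0<l<L$ and $\kappa=(L-l)/(2\sqrt{lL})$. Suppose that any two points of $S\subset\R^d$ satisfy $\|t-t'\|\le\kappa\|y-y'\|$. Then some $\phi\in\F_{l,L}$ has $P_W\nabla\phi=0$ on $S$.
\end{lemma}
\begin{IEEEproof}
Put $M=L-l$, and take the values and gradients of $\frac M4\|y\|^2-\frac l2\|t\|^2$ on $S$. For these data, \eqref{eq:cip} with constant $M$ reads
\[
\Big(\frac M4-\frac M8\Big)\|y-y'\|^2\ge\Big(\frac l2+\frac{l^2}{2M}\Big)\|t-t'\|^2 .
\]
This is the hypothesis. Extend the data to a member of $\F_{0,M}$ and add $\frac l2\|x\|^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
Take $W=\R w$ and $\rho=\mu/(2L)$.

\emph{Part (a).} Let $a\in A$, $b\in B$ and $v=a-b$. Since $\ip wv\le\|v\|$, condition \eqref{eq:pair} implies $\|v\|+\ip wv\ge8\rho$. In particular, $A$ and $B$ are disjoint. Moreover,
\begin{align*}
\|y_a-y_b\|^2&=(\|v\|+\ip wv)(\|v\|-\ip wv)\\
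&\ge8\rho\,(\|v\|-\ip wv)\ge8\rho\,(8\rho-2\ip wv).
\end{align*}
Set $\tau=\rho w$ on $A$, $\tau=-\rho w$ on $B$, and $p=t-\tau$. For both orders $(i,j)$ of the pair $a,b$,
\[
\ip{\tau_i}{p_j-p_i}=2\rho^2-\rho\ip wv\le\tfrac1{16}\|y_a-y_b\|^2 .
\]
Suppose that $A$ and $B$ are finite. Lemma~\ref{lem:class} gives $D_\pi(\tau)-E_\pi(\tau,t)=-E_\pi(\tau,p)\le J_\pi(y)$. By Lemma~\ref{lem:dual}, some $\psi\in\F_{0,1}$ has $P_W\nabla\psi=\tau$ on $A\cup B$.

For infinite sets, take increasing finite subsets whose unions are dense in $A$ and in $B$, and which contain a fixed $a_0\in A$. After subtracting affine functions of $y$, the resulting potentials satisfy $\psi(a_0)=0$ and $\nabla\psi(a_0)=\rho w$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly together with its gradients. The limit lies in $\F_{0,1}$ and has $P_W\nabla\psi=\tau$ on $A\cup B$. In both cases, $\phi_1=2L\psi$ proves (a).

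\emph{Part (b).} We may assume $l>0$. If $\ip wv<0$, then \eqref{eq:pair} gives $(L+l)^2\ip wv^2\le(L-l)^2\|v\|^2$, that is, $|\ip wv|\le\kappa\|y_a-y_b\|$. Thus all pairs satisfy
\[
\ip wb\le\ip wa+\kappa\|y_a-y_b\| .
\]
It follows that $G(y)=\inf_{a\in A}(\ip wa+\kappa\|y-y_a\|)$ is finite and $\kappa$-Lipschitz on $W^\perp$. The set $A$ lies on or above the graph $S=\{y+G(y)w\}$, and $B$ lies on or below it. Let $\phi_2$ be given by Lemma~\ref{lem:strong}. The function $\ip w{\nabla\phi_2}$ vanishes on $S$ and is nondecreasing in the direction $w$. So it is nonnegative on $A$ and nonpositive on $B$. Hence $\phi_1+\phi_2\in\F_{l,3L}$ has margin $\mu$.

\emph{Optimality.} In $\R^2$, let $w=(0,1)$, $A=\{0\}$ and
\[
B=\{b(s):s>0\},\qquad b(s)=(s,\,s^2/4-1).
\]
Since $\|b(s)\|=s^2/4+1$, condition \eqref{eq:pair} holds with $l=0$, $L=1$ and $\mu=1/2$. Suppose that $\phi\in\F_{0,K}$, with $K<2$, separates $(A,B)$ with margin $1/2$. Subtract its tangent plane at $0$ and divide by $K$. We obtain $\psi\in\F_{0,1}$ with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\partial_2\psi\le-1/K$ on $B$.

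Let $u(s)=\psi(b(s))$. By \eqref{eq:cip}, $u(s)\ge\frac12\|\nabla\psi(b(s))\|^2>0$. Therefore
\[
u'=\partial_1\psi+\frac s2\,\partial_2\psi\le\sqrt{2u}-\frac s{2K}.
\]
The positive function $q(s)=\sqrt{2u(s)}/s$ then satisfies
\[
sq'\le1-q-\frac1{2Kq}\le1-\sqrt{2/K}<0 .
\]
Integration gives $q(s)\to-\infty$ as $s\to\infty$, a contradiction. If such a $\psi$ existed for every finite subset of $B$, the Arzel\`a--Ascoli theorem would give one for $B$. So some finite subset already rules out the factor $K$.
\end{IEEEproof}

The theorem has no analogue for prescribed real-valued scores. In the plane, let $g(y,t)=(t+|y|)/2$. The map $(y,t)\mapsto(y/2,g(y,t))$ satisfies \eqref{eq:ball} with $l=0$ and $L=1$. Hence any two values of $g$ are values of $\partial_t\phi$ for some $\phi\in\F_{0,1}$. But $\partial_t\phi=g$ everywhere would give $\phi(y,1)-\phi(y,0)=1/4+|y|/2$, which is not differentiable.

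When not all points can be certified, the theorem tells us how many can. Let $A$ and $B$ be finite and $\rho>0$. Let $e_w(\rho)$ be the least number of points with certified radius below $\rho$, over Brenier classifiers with head direction $w$. Join $a\in A$ to $b\in B$ when $\|a-b\|+\ip w{a-b}<4\rho$, and let $M_w(\rho)$ be the size of a maximum matching in this graph.

\begin{corollary}\label{cor:match}
$M_w(\rho)\le e_w(\rho)\le M_w(2\rho)$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:pair}, every edge at level $\rho$ has an uncertified endpoint. This gives the first inequality. By K\H{o}nig's theorem, we can delete $M_w(2\rho)$ points so that no edge at level $2\rho$ remains. The remaining pairs satisfy \eqref{eq:pair} with $l=0$, $L=1$ and $\mu=2\rho$. Theorem~\ref{thm:two}(a) certifies the remaining points at radius $\rho$. If only one class remains, a linear potential does so.
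\end{IEEEproof}

\section{The price of optimal transport}
We now optimize the head. We will use the following choice of $W$ several times. Let $1\le m\le d/2$, and let $W$ be a uniformly random subspace of dimension $m$. Apply \eqref{eq:dg} to $W^\perp$, with $q=d-m$ and $\beta=n^{-4/q}/e$. The resulting bound is at most $n^{-2}$ for each pair of data points. So, with probability greater than $1/2$, all pairs satisfy
\begin{equation}\label{eq:delta}
\|y_i-y_j\|\ge\delta\|x_i-x_j\|,\qquad\delta^2=\frac{n^{-4/(d-m)}}{2e}.
\end{equation}

\subsection{Logarithmic dimension is necessary and sufficient}
\begin{theorem}\label{thm:price}
Let $d\ge2$ and $2\le k\le n$.
\begin{enumerate}
\item[(a)] For every integer $1\le m\le d/2$,
\[
600^{-4}\,n^{\frac4{d-1}}\le\Pi(n,d,k)\le100\,k^{\frac1m}n^{\frac4{d-m}} .
\]
\item[(b)] If $n\ge3$ and $\varepsilon:=(\ln n/d)^{1/4}\le1/252$, then
\[
2\le\Pi(n,d,k)\le2+504\,\varepsilon .
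\]
\end{enumerate}
\end{theorem}

The choice $m=1$ gives $\Pi=\Theta(n^{4/(d-1)})$ for fixed $k$. The choice $m=\lfloor d/2\rfloor$ gives $\Pi\le100\,n^{11/d}$ for all $k$. Thus the price is bounded exactly when $d=\Omega(\log n)$.

\begin{IEEEproof}
\emph{A sufficient condition.} Write $r=r(X)$. Suppose that $W$, $\delta>0$ and $\omega$ satisfy
\[
\|y_i-y_j\|\ge\delta\|x_i-x_j\|,\quad\|t_i-t_j\|\le\omega\|x_i-x_j\|
\]
for all pairs. Assign distinct prototypes in $W$ to the classes, with norms at most $R$ and mutual distances at most $\Delta$. Let $\tau_i$ be the prototype of the class of $x_i$. If $\tau_i\ne\tau_j$, then $\|x_i-x_j\|\ge2r$, and so
\begin{gather*}
\|\tau_i-\tau_j\|\le\frac{\Delta}{2r\delta}\|y_i-y_j\|,\\
\ip{\tau_i}{t_j-t_i}\le\frac{R\omega}{2r\delta^2}\|y_i-y_j\|^2 .
\end{gather*}
The first bound and \eqref{eq:DJ} give $D_\pi(\tau)\le\frac{\Delta^2}{r^2\delta^2}J_\pi(y)$. The second bound and Lemma~\ref{lem:class} give $-E_\pi(\tau,t)\le\frac{8R\omega}{r\delta^2}J_\pi(y)$. By Lemma~\ref{lem:dual}, some $\phi\in\F_{0,1}$ realizes $\tau$ provided that
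\begin{equation}\label{eq:crit}
\frac{\Delta^2}{r^2}+\frac{8R\omega}r\le\delta^2 .
\end{equation}
Use the head that selects the nearest prototype, whose scores are affine. Its cells are invariant under translations in $W^\perp$. So the certified radius is at least half the smallest distance between prototypes.

\emph{Upper bound in (a).} Take $W$ and $\delta$ from \eqref{eq:delta}, and set $\omega=1$, $R=\delta^2r/9$ and $\Delta=2R$. Then \eqref{eq:crit} holds. By comparison of volumes, the ball of radius $R$ in $W$ contains $k$ points at mutual distances at least $Rk^{-1/m}$. Therefore
\[
r/\rho(X)\le18k^{1/m}/\delta^2=36e\,k^{1/m}n^{4/(d-m)} .
\]

\emph{Part (b).} Let $m=\lceil24\varepsilon^{-2}\ln n\rceil$. Since $\varepsilon^{-2}\ln n=\varepsilon^2d\ge1$, we have $m\le25\varepsilon^2d<d$. For a random $W$ of dimension $m$ and $\beta=8$, the upper tail bound after \eqref{eq:dg} is at most $e^{-2m}\le n^{-2}$. So some $W$ allows $\omega=15\varepsilon$ and $\delta^2=1-225\varepsilon^2$.

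Set $R=\Delta=(1-125\varepsilon)r$. By the Johnson--Lindenstrauss lemma, there are prototypes with mutual distances in $[(1-\varepsilon)\Delta,\Delta]$, and we translate one of them to the origin. The left side of \eqref{eq:crit} is at most $1-125\varepsilon+120\varepsilon\le\delta^2$. Hence $\rho(X)\ge(1-126\varepsilon)r/2$, which gives the upper bound.

For the lower bound, let $A=\{\theta,-\theta\}$ and $B=\{0\}$, with $\|\theta\|=1$. Then $r=1/2$. For every $w$, condition \eqref{eq:pair} gives $4\mu/L\le1-|\ip w\theta|\le1$.

\emph{Lower bound in (a).} We construct two classes whose differences point in nearly every direction. Let $0<\eta\le1/6$. For $0<\gamma\le1$, a maximal $\gamma$-separated subset of the unit sphere is a $\gamma$-net. Comparison with the volume of a spherical shell bounds its size by
\[
2d(1+2/\gamma)^{d-1}\le(12/\gamma)^{d-1}.
\]
Let $B$ be such an $\eta$-net, and let $N$ be such a $1$-net. For each $\nu\in N$, take an $\eta^2$-net of the disc $\{x\in\nu^\perp:\|x\|\le3\eta\}$ with at most $(7/\eta)^{d-1}$ points. Let $A$ be the union of these nets. Then $X=A\cup B$ has at most $(100/\eta)^{d-1}$ points, and $r(X)\ge(1-3\eta)/2\ge1/4$.

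Let $w$ be any unit vector. Choose $b\in B$ with $\|b-w\|\le\eta$, and $\nu\in N$ with $\ip\nu w\ge1/2$. Put
\begin{equation}\label{eq:p}
s=\frac{\ip\nu b}{\ip\nu w},\qquad x^*=b-sw\in\nu^\perp .
\end{equation}
Then $|s-1|\le2\eta$ and $\|x^*\|\le3\eta$. So some $a\in A$ has $\|a-x^*\|\le\eta^2$. The vector $v=a-b$ satisfies $-\ip wv\ge1-2\eta-\eta^2\ge1/2$, and its component orthogonal to $w$ has norm at most $\eta^2$. Thus
\[
\|v\|+\ip wv=\frac{\|v\|^2-\ip wv^2}{\|v\|-\ip wv}\le\eta^4 .
\]
By \eqref{eq:pair}, $\rho(X)\le\eta^4/4$, and so $r(X)/\rho(X)\ge\eta^{-4}$. If $n^{1/(d-1)}\ge600$, take $\eta=100\,n^{-1/(d-1)}$. Otherwise the claim follows from $\Pi\ge1$.
\end{IEEEproof}

We have not optimized the constants. For two classes, Theorem~\ref{thm:two} gives useful values directly. By \eqref{eq:cap}, with probability at least $3/4$ a random head has $\ip w{a-b}\ge-2\sqrt{\ln n/d}\,\|a-b\|$ for all pairs. Such a head admits the certified radius $(1-2\sqrt{\ln n/d})\,r/4$. For $n=10^4$ and $d=3072$, the sizes of a two-class CIFAR10 task, this exceeds $0.22\,r$ on every dataset.

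The upper bounds also extend to infinite classes. Suppose that the classes are at mutual distance at least $2r$ and contain $r/6$-nets of total size $n\ge3$, with $\varepsilon\le1/1000$. Part (b) certifies radius $r/3$ on the nets. The certified radius is a $1$-Lipschitz function of the input, so it is at least $r/6$ on the whole classes.

\subsection{Low dimension forces adversarial examples}
The \emph{robust radius} of a classifier on $X$ is the supremum of the radii for which it is correct on all open balls around the points of $X$. It does not refer to a certificate. A map $T$ is \emph{monotone} if $\ip{T(x)-T(x')}{x-x'}\ge0$ for all $x,x'$. Every selection of subgradients of a convex function is monotone, so this includes OT maps with singularities.

\begin{corollary}\label{cor:true}
There is an absolute constant $C$ such that the following holds for all $n,d\ge2$. On some two-class set of at most $n$ points, every linear head on a monotone map $T:\R^d\to\R^d$ has robust radius at most $Cn^{-2/(d-1)}r$. On every two-class set of $n$ points, some Brenier classifier has robust radius at least $n^{-2/(d-1)}r/5$.
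\end{corollary}
\begin{IEEEproof}
For the first claim, take $C=4\cdot600^2$. The claim is trivial if $n^{1/(d-1)}<600$. Otherwise use the set from the last proof, and let $w$ be the normal of the head. By \eqref{eq:p} and monotonicity, $\ip w{T(x^*)}\le\ip w{T(b)}$. So if $b$ is classified correctly, then $x^*$ is assigned to the class $B$. But $\|x^*-a\|\le\eta^2\le4\eta^2r$.

For the second claim, take $W=\R w$ satisfying \eqref{eq:delta} with $m=1$. Enlarge both classes by balls of radius $\delta r/2$. The enlarged sets are bounded, and their projections onto $W^\perp$ are at distance at least $\delta r$. For their differences $v$, the quantity $\|v\|+\ip wv\ge\delta^2r^2/(2\|v\|)$ is therefore bounded away from zero. Theorem~\ref{thm:two} separates the enlarged sets, and $\delta/2\ge n^{-2/(d-1)}/5$.
\end{IEEEproof}

\subsection{Lipschitz features can be read from OT maps}
When the prescribed values $\tau_i$ are all different, there are no classes to exploit. We then remove every vertex, in a suitable order.

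\begin{lemma}\label{lem:log}
Let $|V|=n$ and $\lambda\ge0$. Assume that for all $i,o,j\in V$,
\[
\ip{\tau_o-\tau_i}{t_j-t_o}\le\lambda\|y_o-y_i\|\,\|y_j-y_o\| .
\]
Then $-E_\pi(\tau,t)\le8\lambda(\ln n)J_\pi(y)$ for every circulation $\pi$.
\end{lemma}
\begin{IEEEproof}
Suppose that $q\ge2$ vertices remain, with circulation $\sigma$. By \eqref{eq:elim} and the inequality of arithmetic and geometric means, removing $o$ decreases $-E_\sigma(\tau,t)$ by at most
\[
\frac\lambda2\sum_j(\sigma_{jo}+\sigma_{oj})\|y_j-y_o\|^2 .
\]
The sum of these bounds over all $o$ is $2\lambda D_\sigma(y)$. This is at most $8\lambda J_\pi(y)$, by \eqref{eq:DJ} and Lemma~\ref{lem:elim}. So some vertex can be removed at cost at most $8\lambda J_\pi(y)/q$. On a single vertex $E$ vanishes, and $\sum_{q=2}^n1/q\le\ln n$.
\end{IEEEproof}

\begin{theorem}\label{thm:reg}
Let $X\subset\R^d$ have $n\ge2$ points, let $1\le m\le d/2$, and let $g:X\to\R^m$ be $1$-Lipschitz. Put
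\[
L=140\,n^{\frac4{d-m}}\Big(1+\min\Big\{\ln n,\sqrt{\ln^3n/d}\Big\}\Big).
\]
There are $\phi\in\F_{1,L}$ and $H\in\R^{m\times d}$ with orthonormal rows such that $H\nabla\phi=g$ on $X$. In particular, $L=O(1)$ when $d=\Omega(\log^3n)$.
\end{theorem}
\begin{IEEEproof}
Write $g_i=g(x_i)$. Let $U:\R^m\to\R^d$ be a uniformly random linear isometry, and let $W$ be its range. Put $\omega=\min\{1,\sqrt{10\ln n/d}\}$. By \eqref{eq:cap} and a union bound over $n^3$ triples, with probability at least $1-n^{-2}$,
\[
\ip{U(g_o-g_i)}{x_j-x_o}\le\omega\|g_o-g_i\|\,\|x_j-x_o\|
\]
for all $i,o,j$. Fix $U$ for which this and \eqref{eq:delta} both hold. Set
\[
K=\frac2\delta+\frac{8\omega\ln n}{\delta^2},\qquad\tau_i=\frac{Ug_i}K .
\]
Then $\|\tau_i-\tau_j\|\le\|y_i-y_j\|/(K\delta)$. Since $\tau$ takes values in $W$, we may replace $x_j-x_o$ by $t_j-t_o$ in the inner product above. So Lemma~\ref{lem:log} applies with $\lambda=\omega/(K\delta^2)$. Together with \eqref{eq:DJ}, it gives
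\[
D_\pi(\tau)-E_\pi(\tau,t)\le\Big(\frac4{K^2\delta^2}+\frac{8\omega\ln n}{K\delta^2}\Big)J_\pi(y).
\]
The factor in parentheses is at most $1$, because $4/(K\delta)^2\le2/(K\delta)$. Lemma~\ref{lem:dual} gives $\psi\in\F_{0,1}$ with $KU^\top\nabla\psi(x_i)=g_i$.

By \eqref{eq:delta}, $\|t_i-t_j\|^2\le(\delta^{-2}-1)\|y_i-y_j\|^2$. For the parameters $1$ and $4/\delta^2$, the slope in Lemma~\ref{lem:strong} satisfies $\kappa^2\ge\delta^{-2}-1$. So some $\phi_2\in\F_{1,4/\delta^2}$ has $U^\top\nabla\phi_2=0$ on $X$. Take $\phi=K\psi+\phi_2$ and $H=U^\top$. The smoothness constant of $\phi$ is at most $(6+8\omega\ln n)/\delta^2\le L$.
\end{IEEEproof}

For $m=1$, the bound is optimal up to a factor $O(\log n)$. Indeed, on a two-class set the function $g=\pm r$ is $1$-Lipschitz, and a representation with constant $L$ certifies radius $r/L$. The lower bound in Theorem~\ref{thm:price}(a) thus applies to $L$.

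\subsection{The limitations of these results}
Our lower bounds concern one feature map on $\R^d$ that is a convex gradient or, in Corollary~\ref{cor:true}, monotone. The implementation in \cite{otad} solves a separate problem for each set of nearest neighbors, and it may relax convexity. Its output need not be such a map, and the lower bounds do not apply to it directly. Our upper bounds give features that satisfy \eqref{eq:cip} on every neighborhood with one common $L$. These features come from a convex program. We do not prove that training a residual network finds them, and we make no claim about generalization from a random sample.

\section{Conclusion and discussion}
We have determined what it costs to require that the features of a certified classifier form an OT map of the input space. For two classes and a fixed head, pairs of points decide the best certified radius up to the sharp factor $2$. With the best head and a fixed number of classes, the worst-case price is $\Theta(n^{4/(d-1)})$. The premise of OT-induced defenses is thus valid on all datasets when $d=\Omega(\log n)$, and it fails on some datasets when $d=o(\log n)$. Three questions remain.

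\textbf{The threshold for regression}: A constant loss requires $d=\Omega(\log n)$, and $d=\Omega(\log^3n)$ suffices. We have not closed this gap.

\textbf{Fixed heads with many classes}: Lemma~\ref{lem:class} removes the constraints inside each class for any number of classes. We have a matching necessary condition on pairs only for two. Which small configurations decide the certified radius for a general head?

\textbf{Training}: Our constructions use the feature coordinates that the head does not read. For a fixed head, a penalty on transport cost gives no incentive to move these coordinates. Can a training objective exploit them and approach the radius in \eqref{eq:intro}?

\end{document}
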